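\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{A Short Proof of a Singleton-Type Bound for Binary Linear Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally repairable codes over the binary field obey stronger distance bounds than those over large fields. Here, we consider binary linear $(n,k,d)$-codes in which every symbol lies in a local code of dimension at most $\ell$ and minimum distance at least $\delta$, where $\ell\geq 2$ and $\delta\geq 3$. We give a short and self-contained proof that $d\leq n-k+1-(\lceil k/\ell\rceil-1)\delta$. This contains the main theorem of Grezet, Freij-Hollanti, Westerb\"ack, Olmez and Hollanti, which was first proved via cyclic flats of matroids and can also be deduced from a later bound based on residual codes. Our proof is a single induction on the dimension and uses only elementary linear algebra.
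\end{abstract}

\section{Introduction}

A distributed storage system should be able to replace a few failed nodes without reading from many others. Locally repairable codes (LRCs) achieve this by placing every symbol in a small repair set, inside which $\delta-1$ erasures can be corrected. The price is a smaller global minimum distance. This loss was quantified by the Singleton-type bounds of \cite{gopalan12,prakash12}, and the alphabet size was first taken into account in \cite{cadambe15}.

For binary codes tolerating multiple erasures, Grezet, Freij-Hollanti, Westerb\"ack, Olmez and Hollanti \cite{grezet17} considered non-degenerate linear $(n,k,d,r,\delta)$-LRCs with $\delta>2$ and without replication. With $\ell$ denoting the largest rank of a repair set, their main result \cite[Theorem~6]{grezet17} is
\begin{equation}\label{eq:old}
d\leq n-k+1-\left(\left\lceil\frac{k}{\ell}\right\rceil-1\right)\delta+\varepsilon,
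\end{equation}
where $\varepsilon=1$ if $\ell$ divides $k-1$, and $\varepsilon=0$ otherwise. In \cite[Theorem~7]{grezet17}, the term $\varepsilon$ is also removed when $k=\ell+1$.

In this paper, we give a short proof of \eqref{eq:old} with $\varepsilon=0$ in all cases. Our main result, Theorem~\ref{thm:main}, applies to every nonzero binary linear code whose coordinates are covered by sets of rank at most $\ell$ and minimum distance at least $\delta$, where $\ell\geq2$ and $\delta\geq3$. The idea is to shorten the code on one such set of rank at least two. This lowers the dimension by at most $\ell$ and the redundancy by at least $\delta$, and the shortened code satisfies the same hypothesis. A suitable set always exists, because two sets of rank one can be merged.

We know of two earlier proofs of \eqref{eq:old}. The one in \cite{grezet17} studies the lattice of cyclic flats of a binary matroid, builds a chain of joins of repair sets, distinguishes two kinds of steps in the chain, and optimizes over their proportion. The second is due to Grezet, Freij-Hollanti, Westerb\"ack and Hollanti \cite[Theorems~1 and~3]{grezet19}. They prove a stronger bound, valid over every finite field, which implies Theorem~\ref{thm:main}. Thus, what is new here is the proof and not the inequality. Their argument grows a closed set by adding repair sets, compensates for overlaps with sets taken from chains of residual codes, and estimates all the pieces by the Griesmer bound. The proof below needs no matroids, closures or residual codes, and it never estimates the overlap of two repair sets. In Section~\ref{sec:griesmer}, which is not needed for the main result, we show that the same induction also gives a short proof of their stronger bound.

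Several ingredients come from earlier work. Bounding the rank of the repair sets rather than their size is the viewpoint of \cite{grezet17,grezet19}, and the special role of steps of rank one is already visible in \cite[Lemma~6]{grezet17}. Shortening on repair sets goes back to \cite{cadambe15}, and the fact that locality survives shortening appears in \cite[Theorem~2.3]{ernvall14}. Repeated shortening has recently been used to prove Singleton-type bounds for codes over the integers \cite{cavicchioni26} and in the rank metric \cite{garnier26}. Finally, Lemma~\ref{lemma:mds} is the classical fact that binary MDS codes are trivial.

\section{Preliminaries on LRCs}

Throughout, a code $C\subseteq\F_q^n$ is linear, and an $(n,k,d)$-code has length $n$, dimension $k\geq1$ and minimum distance $d$. For $X\subseteq[n]$, we write $C|X$ for the restriction of $C$ to the coordinates in $X$, and we call $\rho(X)=\dim(C|X)$ the \emph{rank} of $X$. Since $\rho(X)$ is the rank of the corresponding columns of a generator matrix, we have $\rho(X\cup Y)\leq\rho(X)+\rho(Y)$. Since some nonzero codeword vanishes on the first $k-1$ coordinates, we have the Singleton bound $d\leq n-k+1$.

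\subsection{Locality}

We start with the codes considered in \cite{grezet17}.

\begin{definition}
An $(n,k,d)$-code $C$ is an \emph{$(n,k,d,r,\delta)$-LRC} if $[n]$ is covered by a family of sets $R$, called \emph{repair sets}, such that $|R|\leq r+\delta-1$ and $C|R$ has minimum distance at least $\delta$. The code is \emph{non-degenerate} if $d\geq2$ and a generator matrix has no zero column. A binary code is \emph{without replication} if no two columns of a generator matrix are equal.
\end{definition}

Shortening can create zero columns and equal columns. For the induction, we therefore use a notion that permits both, following \cite[Definition~4]{grezet19}.

\begin{definition}\label{def:local}
Fix positive integers $\ell$ and $\delta$. A set $X\subseteq[n]$ is \emph{local} for $C$ if $\rho(X)\leq\ell$ and every nonzero word of $C|X$ has weight at least $\delta$. In particular, sets of rank zero are local. The code has \emph{dimension-locality $(\ell,\delta)$} if its local sets cover $[n]$.
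\end{definition}

\subsection{Shortening}

The \emph{shortened code} $C/X$ consists of the codewords of $C$ that vanish on $X$, with the coordinates in $X$ deleted. These codewords form the kernel of the projection $C\to C|X$. Hence $C/X$ has length $n-|X|$ and dimension $k-\rho(X)$, and its nonzero words have weight at least $d$.

\begin{lemma}\label{lemma:short}
If $C$ has dimension-locality $(\ell,\delta)$, then so does $C/X$, for every $X\subseteq[n]$.
\end{lemma}

\begin{proof}
Let $R$ be local for $C$. The restriction of $C/X$ to $R\setminus X$ is obtained from a subcode of $C|R$ by deleting coordinates on which that subcode vanishes. So $R\setminus X$ is local for $C/X$, and these sets cover $[n]\setminus X$.
\end{proof}

\section{The Singleton-type bound for $\delta>2$}

The goal of this section is to prove \eqref{eq:old}. The binary field enters only through the following lemma.

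\begin{lemma}\label{lemma:mds}
A binary linear code of length $m$, dimension $s\geq2$ and minimum distance at least $\delta\geq3$ satisfies $m\geq s+\delta$.
\end{lemma}

\begin{proof}
Choose two linearly independent codewords $u$ and $v$ that vanish on the first $s-2$ coordinates. Each of the other $m-s+2$ coordinates is nonzero in at most two of the words $u$, $v$ and $u+v$. Adding the three weights, we get
\[
2(m-s+2)\geq3\delta>2\delta+2,
\]
so $m-s>\delta-1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $C$ be a binary linear $(n,k,d)$-code with dimension-locality $(\ell,\delta)$, where $\ell\geq2$ and $\delta\geq3$. Then,
\begin{equation}\label{eq:main}
d\leq n-k+1-\left(\left\lceil\frac{k}{\ell}\right\rceil-1\right)\delta.
\end{equation}
\end{theorem}

\begin{proof}
We use induction on $k$, with $\ell$ and $\delta$ fixed. For $k\leq\ell$, this is the Singleton bound, so let $k>\ell$.

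First, some local set $X$ has rank $s\geq2$. Suppose not. Then the union of any two local sets is again local: its rank is at most $2\leq\ell$, and a codeword that is nonzero on the union has at least $\delta$ nonzero entries in one of the two sets. Hence the union $[n]$ of all local sets is local, which contradicts $k>\ell$.

Now, Lemma~\ref{lemma:mds} applied to $C|X$ gives $|X|-s\geq\delta$. The code $C/X$ has dimension $k-s\geq k-\ell\geq1$ and minimum distance at least $d$, and by Lemma~\ref{lemma:short} the induction hypothesis applies to it. Thus,
\begin{align*}
d&\leq(n-|X|)-(k-s)+1-\left(\left\lceil\frac{k-s}{\ell}\right\rceil-1\right)\delta\\
&\leq n-k+1-\delta-\left(\left\lceil\frac{k}{\ell}\right\rceil-2\right)\delta,
\end{align*}
which is \eqref{eq:main}.
\end{proof}

It remains to check that the codes of \cite{grezet17} satisfy the hypothesis. In that paper, repair sets are replaced by their closures. This leaves their ranks, and hence $\ell$, unchanged.

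\begin{corollary}\label{cor:lrc}
Let $C$ be a non-degenerate, binary linear $(n,k,d,r,\delta)$-LRC with $\delta>2$ and without replication, and let $\ell$ be the largest rank of a repair set. Then $2\leq\ell\leq r-1$, and \eqref{eq:main} holds. In particular,
\[
d\leq n-k+1-\left(\left\lceil\frac{k}{r-1}\right\rceil-1\right)\delta.
\]
\end{corollary}

\begin{proof}
Let $R$ be a repair set of rank $\ell$. It indexes at least $\delta$ distinct nonzero binary columns, so $\ell\geq2$. By Lemma~\ref{lemma:mds}, $\ell\leq|R|-\delta\leq r-1$. The repair sets are local and cover $[n]$, so Theorem~\ref{thm:main} applies.
\end{proof}

Corollary~\ref{cor:lrc} contains Theorems~6 and~7 and Corollary~3 of \cite{grezet17}. The next example shows that \eqref{eq:main} can be attained, and that the conditions on $\ell$ and $\delta$ in Theorem~\ref{thm:main} cannot be dropped.

\begin{example}
The direct sum of $t$ copies of the $(7,4,3)$ Hamming code and one $(3,1,3)$ repetition code is a $(7t+3,4t+1,3)$-code with dimension-locality $(4,3)$. It meets \eqref{eq:main} with equality. So does the $(10,4,4)$-code of \cite[Example~1]{grezet17}, which has $\ell=\delta=3$ and no replication.

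On the other hand, the direct sum of two $(3,1,3)$-codes violates \eqref{eq:main} with $(\ell,\delta)=(1,3)$. The direct sum of a $(3,2,2)$-code and a $(2,1,2)$-code violates it with $(\ell,\delta)=(2,2)$.
\end{example}

\section{Comparison with the residual code bound}\label{sec:griesmer}

The proof of Theorem~\ref{thm:main} is now complete. In this section, we apply the same induction to the stronger bound of \cite{grezet19}. For this we use two classical facts about a linear code over $\F_q$ of dimension $s\geq1$ and minimum distance $e$, see \cite[Section~2.7]{huffman03}.
\begin{enumerate}
\item (Griesmer bound) Its length is at least
\[
\G(s,e)=\sum_{i=0}^{s-1}\lceil e/q^i\rceil.
\]
\item (Residual code) If $s\geq2$, then its restriction to the zero coordinates of a word of weight $e$ has dimension $s-1$ and minimum distance at least $e/q$.
\end{enumerate}

Let $w_i=\lceil\delta/q^{\ell-i}\rceil$ for $1\leq i\leq\ell$, so that $w_1\leq\dots\leq w_\ell$, and extend this sequence by $w_{i+\ell}=w_i$. The following statement is the core of \cite[Theorems~1 and~3]{grezet19}.

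\begin{theorem}[\cite{grezet19}]\label{thm:griesmer}
Let $C$ be a linear code of dimension $k$ over $\F_q$ with dimension-locality $(\ell,\delta)$. For every $0\leq j\leq k$, there is a set $Y$ with $\rho(Y)\leq j$ and $|Y|\geq w_1+\dots+w_j$.
\end{theorem}

\begin{proof}
We use induction on $j$, taking $Y=\emptyset$ for $j=0$. If $j\geq1$, then $C$ is nonzero, so it has a local set $X$ of rank $s$ with $1\leq s\leq\ell$.

Assume first that $s\leq j$. By the Griesmer bound, $|X|$ is at least the sum of the $s$ largest terms among $w_1,\dots,w_\ell$. Any $s$ consecutive indices are distinct modulo $\ell$, so $|X|\geq w_{j-s+1}+\dots+w_j$. By Lemma~\ref{lemma:short} and induction, there is a set $Y'\subseteq[n]\setminus X$ of rank at most $j-s$ in $C/X$ with $|Y'|\geq w_1+\dots+w_{j-s}$. The rank of $X\cup Y'$ in $C$ is $s$ plus the rank of $Y'$ in $C/X$, so we can take $Y=X\cup Y'$.

Assume now that $s>j$. Starting from $C|X$ and passing $s-j$ times to a residual code, we obtain $Y\subseteq X$ such that $C|Y$ has dimension $j$ and minimum distance at least $\delta/q^{s-j}\geq\delta/q^{\ell-j}$. The Griesmer bound gives $|Y|\geq w_j+\dots+w_1$.
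\end{proof}

For $j=k-1$, some nonzero codeword vanishes on $Y$, so $d\leq n-|Y|$. Writing $k-1=a\ell+b$ with $0\leq b<\ell$, we obtain
\begin{equation}\label{eq:griesmer}
d\leq n-(a+1)\G(\ell,\delta)+\G(\ell-b,\delta),
\end{equation}
which is the bound of \cite[Theorem~3]{grezet19}. For $q=2$, $\ell\geq2$ and $\delta\geq3$, we have $\G(\ell,\delta)\geq\ell+\delta$ and $\G(\ell,\delta)-\G(\ell-b,\delta)\geq b$. This is how \eqref{eq:main} follows from \cite{grezet19}.

\section{Conclusion}

We have proved the bound of \cite{grezet17} for binary linear LRCs with $\ell\geq2$ and $\delta\geq3$, without its correction term, by shortening on one local set at a time. Overlaps between repair sets cause no difficulty, because dimension-locality passes to every shortened code. Combined with the Griesmer bound and residual codes, the same induction recovers the bound \eqref{eq:griesmer} of \cite{grezet19} for linear codes over any finite field.

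\end{document}
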